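# Clustering Bounded Covariance Mixtures When Every Cluster Has Fewer Points Than Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a mixture $\sum_{i=1}^k w_iP_i$ on $\mathbb R^d$ with weights $w_i\ge\alpha$ and covariances $\Sigma_i\preceq\sigma_i^2I$, where the $\sigma_i$ are unknown. Diakonikolas, Kane, Lee and Pittas cluster such a mixture at the optimal separation $O((\sigma_i+\sigma_j)/\sqrt\alpha)$ from $\tilde O(d/\alpha^2)$ samples. We ask how many samples this separation really requires, and what is possible with fewer. We prove the following.

- At the optimal separation, $d+\tilde O(1/\alpha)$ samples suffice in polynomial time. A cluster may therefore have only about $\alpha d$ points.
- For every $n\ge\tilde O(1/\alpha)$, the same algorithm succeeds once the separation is multiplied by $(1+d/n)^{1/4}$. For uniform mixtures with $k^2\le n\le d$, this matches the low-degree barrier for spherical Gaussians up to logarithmic factors.
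- The algorithm tolerates an online adversary who corrupts samples at rate $\Omega(\alpha)$. Against this adversary, every algorithm needs $\Omega(d)$ samples at the optimal separation, whatever its running time. Without corruption, $\Omega(\sqrt{d/\alpha})$ samples are needed.

The algorithm is built on an online filter that handles all variance scales at once. The lower bound uses a spectral sparsifier to make the tails of many components imitate one additional cluster.

## 1 Introduction

In mixture clustering, we receive $n$ samples from $D=\sum_{i=1}^kw_iP_i$ and must group them by the component that produced them. We assume only that $w_i\ge\alpha$ and that $P_i$ has mean $\mu_i$ and covariance $\Sigma_i\preceq\sigma_i^2I$, for some unknown $\sigma_i>0$. Call the mixture *$\Lambda$-separated* if
$$\|\mu_i-\mu_j\|\ge\Lambda(\sigma_i+\sigma_j)/\sqrt\alpha\qquad\text{for all }i\ne j .$$
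Diakonikolas, Kane, Lee and Pittas [DKLP23] showed that a large constant $\Lambda$ suffices for efficient clustering, and this separation is optimal. For general weights the clustering is not identifiable, so their algorithm returns a refinement of it.

**Motivation: the sample cost of optimal separation.** The algorithm of [DKLP23] uses on the order of $d\log d/\alpha^2$ samples. An earlier algorithm for a common variance bound uses $d/\alpha$ [DKK+22]. Both bounds increase with the number of clusters. But the assumed separation also increases with the number of clusters, which should make the task easier. This leads to our question.

> *Under fine-grained separation, does every cluster need $d$ samples of its own? If not, how many samples are needed in total, and how much extra separation makes up for having fewer?*

**Failure of per-cluster conditions.** Those algorithms rely on each cluster having a large subset with bounded empirical covariance. Take $n=d$ samples from a uniform mixture of $k$ identity-covariance Gaussians. A cluster has about $d/k$ points, so its empirical standard deviation is about $\sqrt k$. In that unit the means are only a constant apart, a factor $\sqrt k$ short of what the analyses need. Pooling the clusters by $k$-PCA does not repair this, because $k$-PCA fails when the $\sigma_i$ differ [DKLP23].

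**Summary of contributions.** We show that $d+\tilde O(1/\alpha)$ samples in total suffice, and we extend the guarantee to $n\ll d$. We also show that $\Omega(d)$ samples are necessary at a corruption rate that the algorithm tolerates.

### 1.1 Our results

**Definition 1.1 (Online corruption).** At each time $t$, a label $I_t$ and a point $Y_t\sim P_{I_t}$ are drawn from the mixture, independently of the past. An adversary who knows $D$, the past and $(I_t,Y_t)$ gives the algorithm a point $X_t$. The adversary has *rate $\gamma$* if $\Pr[X_t\ne Y_t\mid\text{past}]\le\gamma$ always. We write $S_i=\{t:I_t=i\}$.

Rate $0$ is ordinary sampling. The model includes Huber contamination and independent sampling from any distribution within total variation distance $\gamma$ of $D$.

**Definition 1.2 (Accurate refinement).** A family of disjoint subsets of $[n]$ is an *$\epsilon$-accurate refinement* if every set has size at least $(1-\epsilon)\alpha n$, and the sets can be divided into $k$ groups whose unions $\mathcal B_1,\dots,\mathcal B_k$ satisfy
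$$|S_i\setminus\mathcal B_i|\le\epsilon|S_i|,\qquad|\mathcal B_i\setminus S_i|\le\epsilon\alpha n\qquad\text{for every }i.$$

These are the size and membership requirements of [DKLP23, Definition 1.2]. That definition also constrains the empirical means and covariances of the output sets. We omit those constraints, since in our regime even the true clusters violate them.

**Theorem 1.3 (Simplified version of Theorem 3.1).** *Fix $\epsilon\in(0,1/20]$. There is a constant $C$ such that, if $n\ge\tilde O(1/\alpha)$ and the mixture is $C(1+d/n)^{1/4}$-separated, then a polynomial-time algorithm finds an $\epsilon$-accurate refinement with high probability, against any online adversary of rate $\epsilon\alpha/10$. For uniform mixtures with $\alpha\in[0.6/k,1/k]$, it returns exactly $k$ sets.*

In particular, $d+\tilde O(1/\alpha)$ samples suffice for $2C$-separated mixtures. The next theorem shows that the linear dependence on $d$ is necessary.

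**Theorem 1.4 (Lower bound).** *There is an absolute constant $c>0$ with the following property. Let $\Lambda\ge1$, $k\ge5$, $\alpha=1/k$, $\beta\in[0,1/2]$, and*
$$160k\le n\le c\Lambda^{-8}\max\{\beta d,\sqrt{dk}\}.$$
*For every algorithm, there are a uniform $\Lambda$-separated mixture of $k$ components on $\mathbb R^d$ and an online adversary of rate $\beta\alpha$ for which the algorithm finds a $1/6$-accurate refinement with probability at most $0.6$.*

Thus, for a large constant $\Lambda$, a small constant $\beta>0$ and $d\ge\tilde\Omega(k)$, the sample complexity is $\Theta(d)$, with or without a bound on running time.

The lower bound also holds in the model of [DKLP23], where the adversary sees the whole sample and changes $0.01\alpha n$ points. Indeed, with $\beta=10^{-4}$ our adversary exceeds that budget with probability at most $0.01$.

Two questions remain open. We do not prove Theorem 1.3 against an adversary who sees future samples. Also, without corruption, our information-theoretic bounds $\sqrt{dk}$ and $d$ do not match.

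### 1.2 Technical overview

The algorithm finds a subspace of dimension at most $4/\alpha$ in which the means remain separated. In that dimension, components can be recognized by distances alone.

We first project onto the span of a batch of samples. This reduces the dimension below $n$, and it is the only source of the factor $(1+d/n)^{1/4}$.

The main step is an online filter. For each dyadic scale, it keeps a quadratic test determined by earlier points, and it assigns each new point to the smallest scale whose test the point passes. A fresh sample from $P_i$ is independent of the tests. Hence the *population* covariance of $P_i$ controls its scale, and we never need the empirical covariance of a cluster.

A potential argument bounds the second moment of the points at each scale, outside a few exceptional directions. The number of such directions is proportional to the number of points at that scale. All scales together therefore contribute only $O(1/\alpha)$ directions. Adding them to the current subspace brings it closer to every $\mu_i$. A greedy packing step then reduces the dimension again, and we repeat.

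For the lower bound, we construct vectors whose pairwise inner products almost all equal a large number $\theta$. A sample of them looks like a cluster whose mean has norm $\sqrt\theta$. A sparse set of exceptional pairs cancels this apparent mean, so the vectors fit in the tails of components with bounded covariance. If $n\ll\sqrt{dk}$, the sample is unlikely to contain an exceptional pair. If $n\ll d$, the adversary can remove the few that occur.

### 1.3 Related work

**Mixture models.** The closest works are [DKLP23] and [DKK+22]. The conditions of [KK10, AS12] use the spectral norm of the pooled noise, so they are meaningful for $n\approx d$, but they measure all separations on one common scale.

For balanced sub-Gaussian mixtures, Giraud and Verzelen [GV19] obtain partial recovery at squared separation of order $(k+k\sqrt{d/n})\max_i\sigma_i^2$. Theorem 1.3 reaches this rate with only second moments, with the pairwise scale $\sigma_i+\sigma_j$, and with a guarantee for every cluster.

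For identity-covariance Gaussians and $d\ge n$, Even, Giraud and Verzelen [EGV24, Theorem 1] show that polynomials of degree $g$ cannot estimate the clustering nontrivially when the squared separation is $o(g^{-6}\min\{k\sqrt{d/n},\sqrt d\})$. This is the barrier mentioned in the abstract. They also show that exact $k$-means succeeds at squared separation of order $\log k+\sqrt{dk\log k/n}$. So Theorem 1.4 does not follow from the uncorrupted Gaussian case.

**Robust statistics and list-decodable learning.** The list-decodable mean estimators of [CSV17, CMY20, DKK+21] use $d/\alpha$ samples and allow the outliers to depend on all the inliers. From [CMY20, DKK+21] we take the use of Ky Fan norms to isolate an $O(1/\alpha)$-dimensional subspace and then search inside it. The effect of adaptivity when $n\le d$ is studied for mean testing in [CHL+23].

**Tools.** Our potential combines the barrier method of [BSS12], in the square-root regularizer form of [ALO15], with the eigenvalue cap of [WK08]. Barrier arguments are applied to independent samples in [SV13, CSV17]. The packing rule is a variant of that of [MP03], and the tree of well-separated subsets is in the spirit of [BBV08].

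### 1.4 Organization

Section 2 contains preliminaries, and Section 3 states the algorithm and the main theorem. Sections 4–6 analyze the steps, and Section 7 combines them. Section 8 proves Theorem 1.4.

## 2 Preliminaries

### 2.1 Notation

Norms are Euclidean for vectors and spectral for matrices, and $\langle A,B\rangle=\operatorname{tr}(AB)$ for symmetric matrices. We write $\Pi_V$ for the orthogonal projection onto $V$. Balls are closed. Running times count arithmetic and standard linear algebra operations.

### 2.2 Streams and useful facts

**Definition 2.1.** A distribution $P$ is *present* in a random sequence $X_1,X_2,\dots$ if, for all $t$ and all measurable $E$,
$$\Pr[X_t\in E\mid\text{past}]\ge\alpha\,(P(E)-1/8).$$

Under corruption of rate at most $\alpha/8$, every $P_i$ is present. Presence is preserved if we condition on a prefix and project both $P$ and the remaining points onto a subspace determined by that prefix. In Sections 2, 4 and 5, $P$ denotes a present distribution with mean $\mu$ and covariance $\Sigma\preceq\sigma^2I$.

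**Fact 2.2 (Chernoff bounds).** Let $Z$ be a sum of $n$ indicators. If each has conditional probability at least $q$ given the past, then $\Pr[Z\le qn/2]\le e^{-qn/8}$. If each has conditional probability at most $q$, then $\Pr[Z\ge2qn]\le e^{-qn/3}$.

The next lemma is proved in Appendix A.

**Lemma 2.3.** *Let $G_t$ be sets determined by the past before time $t$, with $P(G_t)\ge3/4$. With probability at least $1-e^{-\alpha n/64}$, there is $T\subseteq[n]$ such that $|T|\ge\alpha n/16$, $X_t\in G_t$ for all $t\in T$, and the average $\bar X_T$ of these points satisfies*
$$\|\bar X_T-\mu\|\le2\sigma+8\sqrt{\operatorname{tr}\Sigma/(\alpha n)}.$$

## 3 Main algorithm and result

The subroutines PACK and LOCATE are defined in Section 5. The tree of a finite set and its routing rule are defined in Section 6.

**Algorithm 1.** *Input:* $X_1,\dots,X_n$, $\alpha$, $\epsilon$. Set $N=\lfloor\epsilon n/80\rfloor$.

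1. Let $U=\operatorname{span}(X_1,\dots,X_N)$.
2. Run LOCATE on $\Pi_UX_{N+1},\dots,\Pi_UX_{2N}$. Let $V$ be the span of its output.
3. Run PACK on $\Pi_VX_{2N+1},\dots,\Pi_VX_{4N}$. Let $L$ be its output.
4. For each $t>4N$, route $\Pi_VX_t$ down the tree of $L$.
5. Call a node *heavy* if at least $(1-\epsilon)\alpha n$ points pass through it. Create one output set for each minimal heavy node. Put each $t>4N$ in the set of some minimal heavy node at or below the last heavy node on its path.

**Theorem 3.1 (Main result, formal statement).** *For every $\epsilon\in(0,1/20]$ there is $C_\epsilon$ such that the following holds. Let $\delta\in(0,1)$ and $\ell=\log(10/(\alpha\delta))$. Suppose that*
$$n\ge C_\epsilon\,\alpha^{-1}\ell\log\ell,$$
*that the mixture is $C_\epsilon(1+d/n)^{1/4}$-separated, and that the corruption rate is $\gamma\le\epsilon\alpha/10$. Then Algorithm 1 runs in time $\operatorname{poly}(n,d)$ and, with probability at least $1-\delta$, outputs an $\epsilon$-accurate refinement in which every component with $w_i\le1.7\alpha$ receives exactly one set.*

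The proof uses $d$ only through $\operatorname{tr}\Sigma_i\le d\sigma_i^2$. So in the separation condition, $d$ can be replaced by $\max_i\operatorname{tr}\Sigma_i/\sigma_i^2$.

## 4 Online filtering across scales

In this section we receive $n$ points in dimension $p\ge1$ and an integer $1\le r\le n$. Put $\kappa=1+p/n$ and
$$\mathcal K=\{M:0\preceq M\preceq I/r,\ \operatorname{tr}M\le\kappa\},\qquad
\Psi(A)=\max_{M\in\mathcal K}\Big\{\langle A,M\rangle+2\sqrt n\operatorname{tr}M^{1/2}\Big\}.$$
A *score matrix* for $A\succeq0$ is a positive definite $M\in\mathcal K$ such that $H=A+\sqrt n\,M^{-1/2}$ satisfies
$$\langle H,M'-M\rangle\le1\qquad\text{for all }M'\in\mathcal K.\tag{1}$$

To compute one, let $a_j$ be the eigenvalues of $A$. For $u\ge0$, let $M_u$ have the same eigenvectors and the eigenvalues $n/\max\{u-a_j,\sqrt{nr}\}^2$. Then $H-uI$ is positive semidefinite and supported on the eigenspace where $M_u$ equals $1/r$. Hence $\langle H,M'-M_u\rangle\le u(\kappa-\operatorname{tr}M_u)$. If $p/r\le\kappa$, take $u=0$. Otherwise, bisection finds $u$ with $\kappa-1/u\le\operatorname{tr}M_u\le\kappa$.

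**Algorithm 2 (FILTER).**

1. For each scale $s\in\{2^j:j\in\mathbb Z\}$, start with $A_s=0$ and maintain a score matrix $M_s$ for $A_s$.
2. For each nonzero point $x$ in order, find the smallest $s$ with $x^\top(M_s+I/n)x\le s$. Assign $x$ to $s$ and add $xx^\top/s$ to $A_s$.
3. Output the span $W$ of all eigenvectors, over all the $A_s$, with eigenvalue greater than $5n$.

Since $I/n\preceq M_s+I/n\preceq2I/r$, the scale of $x$ lies in $[\|x\|^2/n,\,4\|x\|^2/r]$. Each point therefore touches $O(\log(2n))$ scales. Also $\|A_s\|\le n^2$, so the running time is polynomial. In dimension $0$, the output is $\{0\}$.

**Proposition 4.1.** *The output always has $\dim W\le r$. With probability at least $1-e^{-\alpha n/64}$,*
$$\operatorname{dist}(\mu,W)^2\le3600\,\tau/\alpha,\qquad\text{where }\tau=\sigma^2(1+p/n)+\|\mu\|^2/r.$$

We first show that each scale contributes directions in proportion to its points.

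**Lemma 4.2.** *If $m$ points are assigned to scale $s$, then $A_s$ has at most $rm/n$ eigenvalues greater than $5n$.*

*Proof.* **Each point raises $\Psi$ by at most 3.** Let $A,M$ be the matrices before an update, and let $y=x/\sqrt s$. Then $y^\top My+\|y\|^2/n\le1$. Put $G_0=\sqrt n\,M^{-1/2}$. Since $G_0^{-1}\preceq(M+I/n)/2$, we have $y^\top G_0^{-1}y\le1/2$. So $G=G_0-yy^\top$ is positive definite, and the Sherman–Morrison formula gives
$$n\operatorname{tr}G^{-1}=\sqrt n\operatorname{tr}M^{1/2}+\frac{y^\top My}{1-y^\top G_0^{-1}y}\le\sqrt n\operatorname{tr}M^{1/2}+2.$$
For $M'\in\mathcal K$, expanding $\|G^{1/2}M'^{1/2}-\sqrt n\,G^{-1/2}\|_F^2\ge0$ gives
$$2\sqrt n\operatorname{tr}M'^{1/2}\le\langle G,M'\rangle+n\operatorname{tr}G^{-1}.$$
As $A+yy^\top+G=H$, condition (1) yields
$$\begin{aligned}
\langle A+yy^\top,M'\rangle+2\sqrt n\operatorname{tr}M'^{1/2}
&\le\langle H,M\rangle+\sqrt n\operatorname{tr}M^{1/2}+3\\
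&=\langle A,M\rangle+2\sqrt n\operatorname{tr}M^{1/2}+3\le\Psi(A)+3.
\end{aligned}$$
Consequently $\Psi(A_s)\le\Psi(0)+3m$ at the end.

**Large eigenvalues force $\Psi$ to be large.** Let $a=\min\{1/r,\kappa/p\}$. By concavity,
$$\Psi(0)=2p\sqrt{na}\le2\sqrt{np\kappa}\le2n\kappa.$$
Let $\Pi$ be an orthogonal projection of rank $j\le r$, and put $\eta=j/(r\kappa)\le1$. The matrix
$$M'=\Pi/r+(1-\eta)a(I-\Pi)$$
has trace at most $j/r+(1-\eta)\kappa=\kappa$, so it lies in $\mathcal K$. It also satisfies $M'\succeq(1-\eta)aI$. Hence $\Psi(A_s)\ge\langle A_s,\Pi\rangle/r+(1-\eta)\Psi(0)$. Combining the two bounds on $\Psi(A_s)$ gives
$$\langle A_s,\Pi\rangle\le3rm+2nj.\tag{2}$$

Suppose $A_s$ has $j_0\ge1$ eigenvalues greater than $5n$. Apply (2) to its top $j=\min\{j_0,r\}$ eigenvectors. We get $j<rm/n\le r$, so $j_0=j<rm/n$. ∎

*Proof of Proposition 4.1.* Every point is assigned at most once, so Lemma 4.2 gives $\dim W\le r$.

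If $\tau=0$, then $\mu=0$ and the second claim is trivial. Otherwise, let $s^*$ be the scale in $[8\tau,16\tau)$. For every $M\in\mathcal K$,
$$\mathbb E_{x\sim P}\,x^\top(M+I/n)x\le\sigma^2(\kappa+p/n)+2\|\mu\|^2/r\le2\tau.$$
By Markov's inequality, the set $G_t$ of points that pass the test of scale $s^*$ at time $t$ has $P(G_t)\ge3/4$. Take $T$ from Lemma 2.3. Each nonzero $X_t$ with $t\in T$ is assigned to a scale at most $s^*$. So for every unit vector $v\perp W$,
$$\sum_{t\in T}\langle v,X_t\rangle^2\le\sum_{s\le s^*}s\,v^\top A_sv\le10ns^*\le160n\tau.$$
By Jensen's inequality, $\operatorname{dist}(\bar X_T,W)^2\le2560\tau/\alpha$. Lemma 2.3 and Cauchy–Schwarz give $\|\bar X_T-\mu\|^2\le68\tau/\alpha$. Finally, $\sqrt{2560}+\sqrt{68}<60$. ∎

## 5 Dimension reduction

### 5.1 Packing

**Algorithm 3 (PACK).** *Input:* $2n$ points in dimension $p$. The first $n$ are called *candidates*.

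1. For each candidate $x$, let $\rho(x)$ be the least radius of a ball around $x$ containing at least $\alpha n/4$ of the last $n$ points.
2. Process the candidates in nondecreasing order of $\rho$. Keep $x$ unless a previously kept point lies within $2\rho(x)$ of it.
3. Output the set $L$ of kept points.

**Lemma 5.1.** *Always $|L|\le4/\alpha$. Fix $R\ge2\sigma\sqrt p$. With probability at least $1-2e^{-\alpha n/16}$:*

1. *$\operatorname{dist}(\mu,L)\le5R$;*
2. *every $x\in L$ with $\|x-\mu\|\le\rho(x)+R$ satisfies $\|x-\mu\|\le7R$.*

*Proof.* If $z$ is kept before $x$, then $\|x-z\|>2\rho(x)\ge\rho(x)+\rho(z)$. So the balls of the kept points are disjoint, which bounds $|L|$.

The ball of radius $R$ around $\mu$ has $P$-mass at least $3/4$. By Fact 2.2, with the stated probability it contains at least $\alpha n/4$ points of each half. A candidate $y$ in this ball has $\rho(y)\le2R$. So some kept point $z$, possibly $y$ itself, has $\rho(z)\le2R$ and $\|z-y\|\le4R$. This proves the first claim.

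Let $x$ be as in the second claim. If $\rho(x)>6R$, then $z$ precedes $x$ and $\|x-z\|\le\rho(x)+6R<2\rho(x)$, so $x$ would not have been kept. Hence $\rho(x)\le6R$, and the claim follows. ∎

### 5.2 Alternating filtering and packing

**Algorithm 4 (LOCATE).** *Input:* $n$ points in dimension $p\le n$. Put
$$r=\lceil14400/\alpha\rceil,\qquad J=\lceil\log_4(\alpha n)\rceil,\qquad n_j=\Big\lfloor\frac n{12}\Big(2^{j-J}+\frac1J\Big)\Big\rfloor .$$

1. Run PACK on the first $2n_0$ points to get $L_0$.
2. For $j=1,\dots,J$:
   - Project the next $n_j$ points onto $(\operatorname{span}L_{j-1})^\perp$, and run FILTER in that space to get $W_j$.
   - Project the next $2n_j$ points onto $V_j=\operatorname{span}L_{j-1}\oplus W_j$, and run PACK to get $L_j$.
3. Output $L_J$.

There are enough points, since $\sum_{j=0}^J3n_j\le n$.

**Proposition 5.2.** *There are absolute constants $C_1,c_1>0$ such that, if $\alpha n\ge C_1$, then $|L_J|\le4/\alpha$ and, with probability at least $1-\exp(-c_1\alpha n/\log(\alpha n))$,*
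$$\operatorname{dist}(\mu,L_J)\le C_1\sigma/\sqrt\alpha.$$

*Proof.* For large $\alpha n$, we have $n_j\ge(n/24)\max\{2^{j-J},1/J\}\ge r$. Each of the $2J+1$ calls fails with probability at most $2e^{-\Omega(\alpha n/J)}$, conditionally on the earlier calls. A union bound gives the stated probability. Assume that no call fails.

Let $e_j=\operatorname{dist}(\mu,L_j)^2$. Lemma 5.1 gives $e_0\le100\sigma^2n$. In round $j$, the projected mean seen by FILTER has squared norm at most $e_{j-1}$, and its distance to $W_j$ equals $\operatorname{dist}(\mu,V_j)$. By Proposition 4.1,
$$\operatorname{dist}(\mu,V_j)^2\le\frac{3600}\alpha\Big(25\cdot2^{J-j}\sigma^2+\frac{e_{j-1}}r\Big).$$
By Lemma 5.1, $\operatorname{dist}(\Pi_{V_j}\mu,L_j)^2\le100\sigma^2(4/\alpha+r)$. Since $L_j\subseteq V_j$, these two squared distances sum to $e_j$. Therefore
$$e_j\le e_{j-1}/4+C\,2^{J-j}\sigma^2/\alpha$$
for an absolute constant $C$. Unrolling gives
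$$e_J\le4^{-J}e_0+\frac{C\sigma^2}\alpha\sum_{j=1}^J2^{j-J}\le(100+2C)\frac{\sigma^2}\alpha.\qquad∎$$

### 5.3 The span of a small sample

When $N\ll d$, the span of $N$ samples need not pass close to the means. It still keeps them apart.

**Lemma 5.3.** *Let $K\ge6$, and suppose the mixture is $K(1+d/N)^{1/4}$-separated and $\gamma\le\alpha/8$. With probability at least $1-k^2e^{-\alpha N/64}$, its projection onto $U=\operatorname{span}(X_1,\dots,X_N)$ is $(K/6)$-separated, with the same $\sigma_i$.*

*Proof.* Fix $i\ne j$. Put $\Delta=\|\mu_i-\mu_j\|$, $v=(\mu_i-\mu_j)/\Delta$ and $s=\sigma_i+\sigma_j\le\Delta/4$. Apply Lemma 2.3 to $P_i$ with $G_t=\{x:|\langle x-\mu_i,v\rangle|\le2\sigma_i\}$, and likewise to $P_j$. The difference $z\in U$ of the two averages satisfies
$$\langle z,v\rangle\ge\Delta/2,\qquad\|z\|\le3\Delta/2+8s\sqrt{d/(\alpha N)}.$$
Hence
$$\|\Pi_U(\mu_i-\mu_j)\|\ge\frac{\Delta\langle z,v\rangle}{\|z\|}\ge\min\Big\{\frac\Delta6,\ \frac{\Delta^2}{32s}\sqrt{\frac{\alpha N}d}\Big\}\ge\min\Big\{\frac K6,\frac{K^2}{32}\Big\}\frac s{\sqrt\alpha}.$$
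A union bound over the pairs completes the proof. ∎

## 6 Assigning points to centers

In this section, $V$ is a fixed subspace of dimension at most $4/\alpha$, and all points and distributions are projected onto it. Put $\nu_i=\Pi_V\mu_i$ and $R_i=20\sigma_i/\sqrt\alpha$. We assume that, for some $\Gamma\ge112$,
$$\|\nu_i-\nu_j\|\ge\Gamma(R_i+R_j)\qquad\text{for all }i\ne j.\tag{3}$$
We first show that the tails of the components cannot create a false center.

**Lemma 6.1.** *Suppose $\gamma\le\alpha/10$, and let $L$ be the output of PACK on $2N$ points. With probability at least $1-2ke^{-\alpha N/16}-Ne^{-\alpha N/24}$, the sets $H_i=\{x\in L:\|x-\nu_i\|\le7R_i\}$ are nonempty and partition $L$.*

*Proof.* Apply Lemma 5.1 to every component, with $R=R_i$. Then the $H_i$ are nonempty, and they are disjoint by (3).

Condition on the first half of the stream. For a candidate $x$, let $\rho^*(x)=\min_i(\|x-\nu_i\|-R_i)$. If $\rho^*(x)\ge0$, then for each $i$ the ball of radius $\rho^*(x)$ around $x$ lies in a halfspace at distance $R_i$ from $\nu_i$. By Chebyshev's inequality, the ball has mixture mass at most $\alpha/400$. Each later point therefore lands in it with conditional probability at most $\alpha/8$.

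By Fact 2.2, except with probability $Ne^{-\alpha N/24}$, every candidate has $\rho(x)>\rho^*(x)$. Then every $x\in L$ satisfies $\|x-\nu_i\|\le\rho(x)+R_i$ for some $i$, and Lemma 5.1 puts $x$ in $H_i$. ∎

A component may have many centers. The following rule ensures that this does not make it attract more points from other components.

Call a nonempty $F\subseteq L$ *isolated* if $\operatorname{dist}(F,L\setminus F)>4\operatorname{diam}F$. Singletons and $L$ itself are isolated. Two isolated sets $F,F'$ are nested or disjoint. Otherwise, points $a\in F\cap F'$, $b\in F\setminus F'$ and $b'\in F'\setminus F$ would satisfy
$$\|a-b'\|>4\|a-b\|>16\|a-b'\|.$$
So the isolated sets form a tree under inclusion, which we call the *tree of $L$*. It is computable in polynomial time, because each node is the intersection of $L$ with a ball around a point of $L$.

Fix a representative $c_F\in F$ for each node. To *route* a point, start at the root and repeatedly move to the child whose representative is nearest, breaking ties in a fixed order.

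**Lemma 6.2.** *If the conclusion of Lemma 6.1 holds, then each $H_i$ is a node. For $j\ne i$, a fresh sample from $P_i$ passes through $H_j$ with probability at most $\alpha/\Gamma^2$.*

*Proof.* The set $H_i$ has diameter at most $14R_i$, and its distance from the rest of $L$ is at least $(\Gamma-7)R_i$. So it is isolated.

Let $F\supseteq H_i$ and $F'\supseteq H_j$ be the children of the lowest common ancestor of $H_i$ and $H_j$. Put $g=\|c_F-c_{F'}\|$ and $\Delta=\|\nu_i-\nu_j\|$. Both $F$ and $F'$ have diameter less than $g/4$, and $7(R_i+R_j)\le\Delta/16$. Hence $\Delta\le\Delta/16+3g/2$, so $g\ge\Delta/2$. It follows that
$$\|\nu_i-c_F\|\le7R_i+g/4\le3g/8.$$
A point $x$ that reaches $H_j$ is at least as close to $c_{F'}$ as to $c_F$. With $v=(c_{F'}-c_F)/g$, this gives
$$\langle x-\nu_i,v\rangle\ge g/2-3g/8\ge\Delta/16.$$
By Chebyshev's inequality, this has probability at most $256\sigma_i^2/\Delta^2\le\alpha/\Gamma^2$. ∎

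## 7 Overall analysis of Algorithm 1

*Proof of Theorem 3.1.* Put $\Gamma=\max\{112,\sqrt{10/\epsilon}\}$ and $K=6(20\Gamma+C_1)$. For large $C_\epsilon$, Lemma 5.3 applies with this $K$. Since $\dim U\le N$, Proposition 5.2 gives $\operatorname{dist}(\Pi_U\mu_i,V)\le C_1\sigma_i/\sqrt\alpha$ for all $i$. As $V\subseteq U$,
$$\|\Pi_V(\mu_i-\mu_j)\|\ge(K/6-C_1)\frac{\sigma_i+\sigma_j}{\sqrt\alpha}=\Gamma(R_i+R_j).$$
This is (3), so Lemmas 6.1 and 6.2 apply.

Let $\mathcal B_i$ be the set of times $t>4N$ whose point passes through $H_i$. For $t>4N$, Lemma 6.2 and $k\le1/\alpha$ give
$$\Pr[t\in S_i\setminus\mathcal B_i\mid\text{past}]\le\frac{w_i}{\Gamma^2}+\gamma\le\frac{\epsilon w_i}5,\qquad
\Pr[t\in\mathcal B_i\setminus S_i\mid\text{past}]\le\frac\alpha{\Gamma^2}+\gamma\le\frac{\epsilon\alpha}5.$$
The expected size of $S_i\cap[4N]$ is at most $\epsilon w_in/20$. By Chernoff bounds, except with probability $O(k)e^{-\Omega(\epsilon^2\alpha n)}$, every $i$ satisfies
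$$\big||S_i|-w_in\big|\le\tfrac12\epsilon w_in,\qquad|S_i\setminus\mathcal B_i|\le\tfrac12\epsilon w_in,\qquad|\mathcal B_i\setminus S_i|\le\tfrac25\epsilon\alpha n.$$
These imply the two inequalities of Definition 1.2. They also imply $|\mathcal B_i|\ge(1-\epsilon)\alpha n$, so each $H_i$ is heavy.

Every minimal heavy node therefore lies within some $H_i$, and Step 5 assigns each element of $\mathcal B_i$ to a node within $H_i$. So the output sets refine the $\mathcal B_i$. Each output set contains all points that pass through its node, so it has the required size. If $w_i\le1.7\alpha$, then $|\mathcal B_i|<1.9\alpha n\le2(1-\epsilon)\alpha n$, so $\mathcal B_i$ is a single output set.

The total failure probability is at most $O(\alpha^{-2})\exp(-c_\epsilon\alpha n/\log(\alpha n))$ for some $c_\epsilon>0$. This is at most $\delta$ when $C_\epsilon$ is large. Every step takes polynomial time. ∎

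## 8 Lower bound via phantom clusters

### 8.1 A matrix of small norm whose entries are almost all one

**Fact 8.1 ([BSS12, Theorem 1.1]).** For $b>1$, every graph on $v$ vertices with Laplacian $\mathcal L$ has a weighted subgraph with at most $\lceil b(v-1)\rceil$ edges whose Laplacian $\mathcal L'$ satisfies
$$\mathcal L\preceq\mathcal L'\preceq\Big(\frac{\sqrt b+1}{\sqrt b-1}\Big)^2\mathcal L.$$

**Lemma 8.2.** *For integers $b\ge9$ and $N\ge1$, there is a symmetric $N\times N$ matrix $E$ with zero diagonal and $\|E\|\le18N/\sqrt b$, in which every row has at most $4b$ off-diagonal entries different from $1$.*

*Proof.* Apply Fact 8.1 to the complete graph on $2N$ vertices. Then $0\preceq\mathcal L'-\mathcal L\preceq(18N/\sqrt b)I$. The diagonal part of $\mathcal L'-\mathcal L$ obeys the same bounds, so the off-diagonal part has norm at most $18N/\sqrt b$. Its entries equal $1$ at all non-edges of the subgraph. The average degree is at most $2b$, so there are $N$ vertices of degree at most $4b$. Restrict to these vertices. ∎

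### 8.2 Proof of Theorem 1.4

Put
$$q=k-1,\quad N=\lfloor d/(4k)\rfloor,\quad m=qN,\quad\theta=27\Lambda^4k,\quad b=\lceil10^6\Lambda^8\rceil.$$
The assumed range of $n$ implies $d/k\ge160\Lambda^8/c$. For small $c$, we therefore have $N\ge d/(8k)$, $\theta\le m$ and $q+2(m+1)\le d$. The matrix of Lemma 8.2 satisfies $\theta\|E\|\le m$.

**Two families of vectors.** In $\mathbb R^{m+1}$, with orthonormal basis $f_0,\dots,f_m$, the *genuine* family consists of the $m$ vectors $\sqrt\theta f_0+\sqrt m f_j$ for $j\ge1$. The *phantom* family consists of $N$ vectors with Gram matrix $(m+\theta)I+\theta E$. This matrix is positive semidefinite and has norm at most $3m$.

All vectors in both families have squared norm $m+\theta$. Say that two vectors of one family *clash* if their inner product is not $\theta$. Each vector clashes with at most $5b$ members of its family, itself included.

**Two mixtures.** In $\mathbb R^d$, fix orthonormal vectors $e_1,\dots,e_q$ and subspaces $F_1,F_2$ of dimension $m+1$, all mutually orthogonal. In *world* $z\in\{1,2\}$, embed the genuine family in $F_z$ and the phantom family in $F_{3-z}$, by independent uniformly random linear isometries.

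To draw a sample, choose a uniform $h\in[q]$ and an independent *type* in $\{0,1,2\}$, with probabilities $(1-2/k,1/k,1/k)$. Return
$$\sqrt{6k}\,\Lambda\,e_h+v.$$
Here $v=0$ for type $0$. For type $a\in\{1,2\}$, $v$ is a uniform member of the family in $F_a$.

In world $z$, the samples of type $z$ form component $0$. The other samples form components $1,\dots,q$, according to $h$. All $k$ weights equal $1/k$.

**Separation.** In component $i\ge1$, the vector $v$ is a phantom vector with probability $1/q$ and is zero otherwise. Its second moment matrix has norm at most $3m/(qN)=3$, so we may take $\sigma_i=\sqrt3$. The means of two such components are at distance
$$\sqrt{12k}\,\Lambda=\Lambda(\sigma_i+\sigma_j)\sqrt k.$$
The covariance of component $0$ has norm at most $\max\{6k\Lambda^2/q,1\}\le12\Lambda^2$, so we may take $\sigma_0=\sqrt{12}\,\Lambda$. The projection of its mean onto $F_z$ has norm at least $\sqrt\theta$, while the other means project to zero. Since $\sqrt\theta\ge\Lambda(\sigma_0+\sigma_i)\sqrt k$, the mixture is $\Lambda$-separated.

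**Avoiding clashes.** We claim that, in each world, the observed sample can be made free of clashes with probability at least $0.99$.

If $n\le c\Lambda^{-8}\sqrt{dk}$, the adversary does nothing. The expected number of clashing pairs is at most
$$\frac{n^2}2\cdot\frac2{k^2}\cdot\frac{5b}N\le\frac{40bn^2}{dk}\le0.01.$$

Otherwise $n\le c\Lambda^{-8}\beta d$. The adversary acts as long as at most $200n/k$ samples of nonzero type have appeared. During this time, the fraction of the first family that clashes with an earlier observed vector, plus the corresponding fraction of the second family, is at most
$$\frac{5b}N\cdot\frac{200n}k\le\frac{8000bn}d\le\beta<1.$$
When a new vector $v$ clashes with an earlier one, the adversary replaces it by the first member of its family that clashes with none. This has rate at most $\beta/k$. By Markov's inequality, the adversary acts throughout with probability at least $0.99$.

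**Coupling the worlds.** Use the same types and the same values of $h$ in both worlds. The indices of the observed vectors within their families are independent of the isometries. Without clashes, the vectors observed in each $F_a$ have Gram matrix $mI+\theta\mathbf 1\mathbf 1^\top$ in both worlds. Tuples with equal Gram matrices differ by an orthogonal map, so they have the same law after a uniformly random isometry. Hence we can couple the worlds so that the inputs, and therefore the outputs, agree with probability at least $0.98$.

**No output suits both worlds.** Except with probability $e^{-n/k}\le e^{-160}$, some sample has type $1$. In that case, a $1/6$-accurate refinement in world $1$ contains a set $B$ with $|B|\ge5n/(6k)$, all but $n/(6k)$ of whose elements have type $1$.

Suppose the same output is accurate in world $2$. Then all but $n/(6k)$ elements of $B$ lie in one component of world $2$. That component contains at least $n/(2k)$ samples of type $1$, so it is not component $0$. Thus at least $n/(2k)$ samples of type $1$ share a value of $h$.

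For each value of $h$, the number of such samples has mean and variance at most $n/(kq)$, where $q\ge4$. By Chebyshev's inequality and a union bound, this event has probability at most
$$q\cdot\frac{n/(kq)}{(n/(4k))^2}=\frac{16k}n\le0.1.$$
The success probabilities in the two worlds therefore sum to at most $1+0.02+0.1+e^{-160}<1.2$. In one world the success probability is below $0.6$, and the same holds for some fixed choice of the isometries. ∎

## Appendix A. Omitted proof from Section 2

*Proof of Lemma 2.3.* We build $T$ in time order. Let $Z$ be the sum of $X_u-\mu$ over the times $u$ selected so far. Select $t$ if
$$X_t\in G_t,\qquad\|X_t-\mu\|^2\le4\operatorname{tr}\Sigma,\qquad\langle X_t-\mu,Z\rangle\le2\sigma\|Z\|.$$
Given the past, each condition holds on a set of $P$-mass at least $3/4$. So all three hold on a set of $P$-mass at least $1/4$, and $t$ is selected with conditional probability at least $\alpha/8$. Fact 2.2 gives $|T|\ge\alpha n/16$ with the stated probability.

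A selection changes $Z$ to a vector $Z'$ with
$$\|Z'\|^2\le(\|Z\|+2\sigma)^2+4\operatorname{tr}\Sigma.$$
For $x,y,w\ge0$ we have $(x+y)^2+w^2\le(x+\sqrt{y^2+w^2})^2$. By induction, $\|Z\|\le2\sigma a+2\sqrt{a\operatorname{tr}\Sigma}$ after $a$ selections. Dividing by $a=|T|\ge\alpha n/16$ proves the lemma. ∎
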